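# Projected solutions of generalized quasivariational problems force convexity in smooth reflexive spaces

Claude

*Autonomous unpublished manuscript*

*Keywords:* Generalized quasivariational inequality; Projected solution; Metric projection; Prox-regular set; Quasioptimization

**Abstract.** The existence theorems of Castellani, Giuli, Milasi and Scopelliti for projected solutions of generalized quasivariational inequalities use the metric projection onto a convex set. We ask which sets can take its place, if solutions are to exist for every continuous constraint map with nonempty closed convex values and relatively compact range. In a weakly compactly generated Banach space with strictly convex dual, such a set must be closed and convex: on any other nonempty set, existence fails for a single-valued contraction, whatever the operator. Hence a reflexive space is smooth if and only if all such sets are convex. In Hilbert spaces and in $L^p$, $1<p<\infty$, separable or not, they are exactly the nonempty closed convex sets. This gives a converse to the best approximation theorem of Fan and Reich in these spaces. A local version characterizes the uniformly prox-regular subsets of a Hilbert space. The results are applied to quasiconvex quasioptimization.

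## 1. Introduction

Let $X\neq\{0\}$ be a real Banach space with dual $X^*$ and closed unit ball $B$. Given $\Phi:X\rightrightarrows X^*$ and $D\subseteq X$, a point $\bar y\in D$ solves the generalized variational inequality $GVI(\Phi,D)$ if
$$\exists y^*\in\Phi(\bar y)\ \text{ with }\ \langle y^*,z-\bar y\rangle\ge0,\quad\forall z\in D .$$
In the generalized quasivariational inequality $GQVI(\Phi,K)$ of Chan and Pang [1], the constraint is a map $K:C\rightrightarrows X$ on a nonempty set $C\subseteq X$. Since $K$ need not map $C$ into itself, Aussel, Sultana and Vetrivel [2] call $\bar x\in C$ a *projected solution* if, for some $\bar y\in X$,

- ▷ $\bar x$ belongs to the set $P_C(\bar y)$ of points of $C$ nearest to $\bar y$,
- ▷ $\bar y$ solves $GVI(\Phi,K(\bar x))$.

We call $K$ *admissible* if it is lower semicontinuous, has closed graph and nonempty convex values, and $K(C)$ is relatively compact. The pair $(\Phi,K)$ is admissible if, in addition, $\Phi$ is norm-to-weak\* upper semicontinuous on $K(C)$ with nonempty weak\*-compact convex values. We say that $C$ has the *projected solution property* if $GQVI(\Phi,K)$ has a projected solution for every admissible pair.

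Following [2–4], Castellani, Giuli, Milasi and Scopelliti [5] proved that every approximatively compact convex set has this property. They also discussed why closedness cannot replace approximative compactness. The role of convexity is less clear. The inequality is posed on $K(\bar x)$, and $C$ enters only through its nearest points. We therefore ask: *which sets, convex or not, have the projected solution property?* Two examples show that the answer is sensitive to dimension.

**Example 1.1.** Let $X=\ell_2$, $C=\{x:\|x\|\ge1\}$ and $K(x)=\{g(x)\}$ with $g$ continuous. If $\Phi$ has nonempty values, the projected solutions are the points $x\in P_C(g(x))$.

(i) Such a point exists whenever $g$ is bounded with values in a finite dimensional subspace $F$. Indeed, take a unit vector $e\perp F$ and, for $u,y\in F$, put
$$\iota(u)=u+\sqrt{\max\{0,1-\|u\|^2\}}\;e,\qquad S(y)=\begin{cases}\{y/\min\{1,\|y\|\}\}&\text{if }y\ne0\\ F\cap B&\text{if }y=0.\end{cases}$$
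Kakutani's theorem gives $u\in S(g(\iota(u)))$. Since $\iota(S(y))\subseteq P_C(y)$, the point $\iota(u)$ is a projected solution.

(ii) No such point exists for $g(x)=-\|x\|^{-1}(x_n/n)_n$, which has relatively compact range. Here the point of $C$ nearest to $g(x)$ is a positive multiple of $g(x)$, while $\langle g(x),x\rangle<0$.

**Example 1.2.** Let $X=\ell_1(I)$ with $I$ uncountable, and again $C=\{x:\|x\|\ge1\}$. All the elements of a compact set $D\subseteq X$ vanish at some common index $i$. Hence $y\mapsto y+\max\{0,1-\|y\|\}e_i$ is a continuous selection of $P_C$ on $D$. By Lemma 2.1 below, $C$ has the projected solution property.

Our main result is that the property forces convexity in every weakly compactly generated space with strictly convex dual, and so in every smooth reflexive space. No uniqueness, continuity or compactness of nearest points is assumed. Example 1.2 displays the main difficulty: an admissible map takes its values in a separable subspace, while the sets $P_C(y)$ may be nonseparable. We overcome it by means of a connectedness property of weakly compact convex sets.

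Section 2 fixes the notation and proves the auxiliary lemmas. Section 3 contains the main results, their local version and a comparison with earlier work. Section 4 deals with quasioptimization, and Section 5 lists what remains open.

## 2. Notations and definitions

For a nonempty $C\subseteq X$ we write $d_C(y)=\operatorname{dist}(y,C)$, so that $P_C(y)=\{x\in C:\|x-y\|=d_C(y)\}$. An infimum over the empty set is $+\infty$. A sequence $\{x_n\}\subseteq C$ is *minimizing* for $y$ if $\|x_n-y\|\to d_C(y)$. The set $C$ is *approximatively compact* if every minimizing sequence has a subsequence converging in $C$. It is *Chebyshev* if every $P_C(y)$ is a singleton.

For $x\ne0$, let
$$\rho(x;v)=\inf_{t>0}\frac{\|x+tv\|-\|x\|}{t}$$
be the one-sided derivative of the norm. It is upper semicontinuous in $x$, continuous and sublinear in $v$, and
$$\rho(x;-x)=-\|x\|,\qquad \|x-v\|\ge\|x\|-\rho(x;v).\tag{1}$$
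The space is *smooth* if each $x\neq0$ has exactly one unit functional $j(x)$ with $\langle j(x),x\rangle=\|x\|$. In that case $\rho(x;v)=\langle j(x),v\rangle$ and $j$ is norm-to-weak\* continuous on $X\setminus\{0\}$. A reflexive space is smooth if and only if its dual is strictly convex.

The space has the *Kadec–Klee property* if weak and norm convergence of sequences agree on the unit sphere. It is *locally uniformly convex* if $\|u\|=1$, $\|u_n\|\to1$ and $\|u+u_n\|\to2$ imply $u_n\to u$. It is *weakly compactly generated* (WCG) if it is the closed linear span of a weakly compact set. Separable spaces and reflexive spaces are WCG. We use two classical facts.

- ▷ If $X$ is WCG, there are a reflexive space $R$ and a bounded linear operator $T:R\to X$ with dense range [6].
- ▷ Weakly compact subsets of a Banach space are *fragmented*: each of their nonempty subsets has nonempty relatively weakly open subsets of arbitrarily small norm diameter [7].

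The existence result on which we rely is the following.

**Theorem 2.1** ([5, Theorem 3.1 and Corollary 3.2]). *Every nonempty approximatively compact convex subset of a Banach space has the projected solution property. In particular, so does every nonempty closed convex subset of a reflexive space with the Kadec–Klee property.*

Given an open set $\Omega\subseteq X$, we say that $C$ has the projected solution property *on $\Omega$* if a projected solution exists for every admissible pair with $\operatorname{cl}\operatorname{co}K(C)\subseteq\Omega$.

**Lemma 2.1.** *If $P_C$ has a continuous selection on each compact convex subset of $\Omega$, then $C$ has the projected solution property on $\Omega$.*

**Proof.** The set $D=\operatorname{cl}\operatorname{co}K(C)$ is compact and convex. Let $p:D\to C$ be a continuous selection of $P_C$. The pair $(\Phi,K\circ p)$ is admissible on $D$. By Theorem 2.1, there are $\tilde x\in D$ and a solution $\bar y$ of $GVI(\Phi,K(p(\tilde x)))$ with $\tilde x\in P_D(\bar y)$. Since $\bar y\in D$, we have $\tilde x=\bar y$. Hence $p(\bar y)$ is a projected solution of $GQVI(\Phi,K)$. □

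In the next two lemmas, $Q$ is a nonempty weakly compact convex subset of a Banach space $Y$. Topological terms in $Q$ refer to the relative weak topology, and diameters refer to the norm. We denote by $O_\varepsilon$ the union of all open subsets of $Q$ of diameter less than $\varepsilon$. Since $Q$ is fragmented, $O_\varepsilon$ is dense in $Q$.

**Lemma 2.2.** *If $W\subseteq Q$ is nonempty, open and convex, then $W\cap O_\varepsilon$ is connected for every $\varepsilon>0$.*

**Proof.** Suppose that $W\cap O_\varepsilon$ is the union of two disjoint nonempty open sets $U_1,U_2$, and let $F_1,F_2$ be their closures in $W$. By density, $F_1\cup F_2=W$. Since $W$ is connected, $Z=F_1\cap F_2$ is nonempty. Moreover $Z\cap O_\varepsilon=\emptyset$.

Put $\eta=\varepsilon/60$. By fragmentability, there are $z\in Z$ and an open convex set $W'\subseteq W$ containing $z$ such that $\operatorname{diam}(Z\cap W')<\eta$. The sets $G_1=W'\setminus F_2$ and $G_2=W'\setminus F_1$ are open and disjoint, and their union is $W'\setminus Z$. They are nonempty because $G_i\supseteq U_i\cap W'$. We shall join them by a segment that avoids $Z$.

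Take $a_i\in G_i$, and let $z_i$ be the first point of $Z$ on the segment from $a_i$ to $z$. Then $[a_i,z_i)\subseteq G_i$, so $m_i=(a_i+z_i)/2\in G_i$. Since $z_i\notin O_\varepsilon$, every neighborhood of $z_i$ contains a point $z'$ with $\|z'-z_i\|>\varepsilon/3$. If the neighborhood is small enough, then $(a_i+z')/2\in G_i$. Consequently, every weak neighborhood of the origin of $Y$ contains a vector $k_i$ such that
$$m_i+k_i\in G_i,\qquad\|k_i\|>\varepsilon/6.\tag{2}$$

For each norm compact set $L\subseteq Y$ there is a weak neighborhood $N(L)$ of the origin such that
$$\|b+tk\|\ge\|b\|-\eta,\qquad\forall b\in L,\ k\in N(L),\ t\in[0,1].\tag{3}$$
Indeed, choose finitely many functionals of norm at most one whose maximum is at least $\|b\|-\eta/2$ at every $b\in L$, and require each of them to have modulus less than $\eta/2$ at $k$.

For $t\in[0,1]$ put $b_t=tm_1+(1-t)m_2-z$. Choose first $k_1\in N(\{b_t:t\in[0,1]\})$ and then $k_2\in N(\{b_t+tk_1:t\in[0,1]\})$, both satisfying (2). The segment from $m_1+k_1$ to $m_2+k_2$ lies in $W'$. If it met $Z$, then $\|b_t+tk_1+(1-t)k_2\|\le\eta$ for some $t$. By (3), $\|b_t+tk_1\|\le2\eta$ and $\|b_t\|\le3\eta$. This would give
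$$\varepsilon/6<t\|k_1\|+(1-t)\|k_2\|\le5\eta+3\eta<\varepsilon/6 .$$
So the segment lies in $G_1\cup G_2$ and meets both sets, which is impossible. □

Preiss and Simon [8] showed that each point of a weakly compact set is the limit of a sequence of nonempty open sets. In the convex case, Lemma 2.2 lets us arrange such sets along a path.

**Lemma 2.3.** *Let $D$ be a dense convex subset of $Q$ and let $\bar z\in Q$. There are a path $\gamma:(0,1]\to D$, affine on each interval $[\frac1{m+1},\frac1m]$, and a countable set $\Lambda\subseteq Y^*$ with the following property. If $s_n\to0$, $q_n\in Q$ and*
$$\langle w,q_n-\gamma(s_n)\rangle=0,\qquad\forall w\in\Lambda,\ n\in\mathbb N,$$
*then $q_n\to\bar z$ weakly.*

**Proof.** If $U\subseteq Q$ is open and connected, any two points of $D\cap U$ are joined in $U$ by a polygonal line with vertices in $D$. To see this, join them by a finite chain of open convex subsets of $U$, and choose a point of $D$ in each intersection of consecutive sets.

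Put $W_1=Q$ and choose $z_1\in D\cap O_1$. Suppose that we have an open convex neighborhood $W_k$ of $\bar z$, a point $z_k\in D\cap W_k\cap O_{1/k}$ and polygonal lines $L_1,\dots,L_{k-1}$. Let $Y_k$ be the finite dimensional span of $\bar z$ and these lines. Choose a finite subset $N_k$ of the unit ball of $Y^*$ with $\max_{w\in N_k}|\langle w,z\rangle|\ge\|z\|/2$ for all $z\in Y_k$, and put
$$W_{k+1}=\{z\in W_k:|\langle w,z-\bar z\rangle|<1/k,\ \forall w\in N_1\cup\dots\cup N_k\}.$$
Choose $z_{k+1}\in D\cap W_{k+1}\cap O_{1/(k+1)}$. By Lemma 2.2, there is a polygonal line $L_k\subseteq D\cap W_k\cap O_{1/k}$ from $z_k$ to $z_{k+1}$.

Let $\gamma$ run through $L_1,L_2,\dots$ as $s$ decreases, taking the successive vertices at $s=1,\frac12,\frac13,\dots$. Any weak cluster point of $\gamma(s)$ as $s\to0$ lies in $Y_\infty=\operatorname{cl}\bigcup_kY_k$ and agrees with $\bar z$ on $N=\bigcup_kN_k$. Since $\sup_{w\in N}|\langle w,z\rangle|\ge\|z\|/2$ on $Y_\infty$, this cluster point is $\bar z$. By compactness, $\gamma(s)\to\bar z$ weakly.

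Finally, cover each compact set $L_k$ by finitely many basic open subsets of $Q$ of diameter less than $1/k$. Let $\Lambda$ consist of the functionals that define all these sets. If $q\in Q$ agrees with $z\in L_k$ on $\Lambda$, then $q$ and $z$ lie in a common set of the cover, so $\|q-z\|<1/k$. Thus $\|q_n-\gamma(s_n)\|\to0$, and the conclusion follows. □

## 3. Characterization results for $GQVI(\Phi,K)$

We look for points at which an arbitrarily small perturbation of a constant constraint map leaves no projected solution. We call $y\in X$ an *obstruction point* of $C$ if, for every $\varepsilon>0$, there is an $\varepsilon$-Lipschitz map $g:C\to y+\varepsilon B$ with relatively compact range such that
$$x\notin P_C(g(x)),\qquad\forall x\in C.$$
The map $K(x)=\{g(x)\}$ is then admissible, and $GQVI(\Phi,K)$ has no projected solution for any $\Phi$. Hence a set with the projected solution property on $\Omega$ has no obstruction point in $\Omega$. Taking $g$ constant shows that every $y$ with $P_C(y)=\emptyset$ is an obstruction point.

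**Lemma 3.1.** *Let $C\subseteq X$ be nonempty, $r\in(0,1]$ and $h:C\times X\to\mathbb R$. The origin is an obstruction point of $C$ if the following properties hold:*

(i) *$h(x,\cdot)$ is convex and continuous with $h(x,0)=0$ for each $x$, and $h(\cdot,v)$ is upper semicontinuous for each $v$;*

(ii) *$d_C(v)-\|x-v\|\le h(x,v)$ for all $x\in C$ and $v\in rB$;*

(iii) *there is a separable linear subspace $V\subseteq X$ such that, for each $x\in P_C(0)$, the function $h(x,\cdot)$ takes a negative value on $V$.*

**Proof.** Let $\{v_n\}_{n\ge1}$ be dense in $V\cap rB$. By (i) and (iii), the sets $U_n=\{x\in C:h(x,v_n)<0\}$ are open in $C$ and cover $P_C(0)$. The function $\lambda_n(x)=\min\{1,\operatorname{dist}(x,C\setminus U_n)\}$ is $1$-Lipschitz on $C$ and positive exactly on $U_n$. For $\varepsilon\in(0,1]$ define
$$g(x)=\varepsilon\sum_{n\ge1}2^{-n}\lambda_n(x)v_n .$$
This map is $\varepsilon$-Lipschitz. Its range lies in the compact set $\{\varepsilon\sum_n2^{-n}t_nv_n:t_n\in[0,1]\}\subseteq\varepsilon rB$.

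If $x$ belongs to no $U_n$, then $g(x)=0$ and $x\notin P_C(0)$. If $x\in U_m$, then for $M\ge m$ convexity gives
$$h\Big(x,\varepsilon\sum_{n\le M}2^{-n}\lambda_n(x)v_n\Big)\le\varepsilon\sum_{n\le M}2^{-n}\lambda_n(x)h(x,v_n)\le\varepsilon2^{-m}\lambda_m(x)h(x,v_m)<0,$$
because no term of the middle sum is positive. Letting $M\to\infty$, we obtain $h(x,g(x))<0$. By (ii), $x\notin P_C(g(x))$. □

For a nonempty closed set $C$ and $y\notin C$, put
$$\sigma_C(y)=\limsup_{v\to0}\frac{d_C(y+v)-d_C(y)}{\|v\|}\le1 .$$
The closed sets with $\sigma_C=1$ on $X\setminus C$ are the *$\delta$-suns* of Vlasov [9]. We consider the following assumption.

**(H)** The space $X$ is separable, or it is smooth and WCG.

**Theorem 3.1.** *Assume (H) and let $C\subseteq X$ be nonempty and closed. Then every $y\notin C$ with $\sigma_C(y)<1$ is an obstruction point of $C$.*

**Proof.** After a translation, $y=0$. Put $\delta=d_C(0)>0$ and $A=P_C(0)$. The set $A$ is closed, and we may assume that it is nonempty.

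*Case 1: $X$ is separable, or $X$ is smooth and $j$ is constant on $A$.* There are $\theta\in(0,1)$ and $r\in(0,1]$ such that $d_C(v)\le\delta+\theta\|v\|$ on $rB$. Define
$$h(x,v)=\theta\|v\|+\rho(x;v).$$
Property (i) of Lemma 3.1 is clear, and (ii) follows from (1) and $\|x\|\ge\delta$. If $X$ is separable, (iii) holds with $V=X$, since $h(x,-x)=(\theta-1)\|x\|<0$. If $j$ is constant on $A$, fix $a\in A$. Then $h(x,-a)=(\theta-1)\delta<0$ for all $x\in A$, so (iii) holds with $V=\mathbb Ra$.

*Case 2: $X$ is smooth and WCG, and $j(a')\ne j(a'')$ for some $a',a''\in A$.* The functional $x_0^*=(j(a')+j(a''))/2$ is not of the form $j(x)$. Otherwise both $j(a')$ and $j(a'')$ would take the value $\|x\|$ at $x$, contrary to smoothness.

Let $T:R\to X$ have dense range, with $R$ reflexive. Put $Y=R^*$ and identify $Y^*$ with $R$. The adjoint $T^*:X^*\to Y$ is injective, and the map $\kappa=T^*\circ j:A\to Y$ is bounded and norm-to-weak continuous. Put
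$$D=\operatorname{co}\kappa(A),\qquad Q=\operatorname{cl}D,\qquad\bar z=T^*x_0^* .$$
Then $Q$ is weakly compact and $\bar z\in Q\setminus\kappa(A)$. Let $\gamma$ and $\Lambda\subseteq R$ be given by Lemma 2.3.

We first attach to $\gamma$ a family of convex majorants of $d_C-\delta$. Write $\gamma(1/m)$ as a finite convex combination $\sum_i\mu_{m,i}\kappa(a_{m,i})$ with $a_{m,i}\in A$, and set
$$\varphi_{1/m}(v)=\sum_i\mu_{m,i}\|a_{m,i}-v\|-\delta .$$
For $s\in[\frac1{m+1},\frac1m]$, define $\varphi_s$ by affine interpolation in $s$. Each $\varphi_s$ is convex and continuous, and $s\mapsto\varphi_s(v)$ is continuous on $(0,1]$. Moreover, for every $w\in R$,
$$\varphi_s(0)=0,\qquad\varphi_s\ge d_C-\delta,\qquad\frac{d}{dt}\varphi_s(tTw)\Big|_{t=0}=-\langle w,\gamma(s)\rangle.\tag{4}$$

Next we choose the parameter $s$ as a function of $x\in C$. Let
$$E=\{(a,s)\in A\times(0,1]:\langle w,\kappa(a)-\gamma(s)\rangle=0,\ \forall w\in\Lambda\},$$
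$$\tau(x)=\tfrac12\min\Big\{1,\ \inf_{(a,s)\in E}\big(s+\|x-a\|\big)\Big\}.$$
The function $\tau$ is continuous. It is also positive. Indeed, if $\tau(x)=0$, there are $(a_n,s_n)\in E$ with $a_n\to x$ and $s_n\to0$. Then $x\in A$ and $\kappa(a_n)\to\kappa(x)$ weakly, while Lemma 2.3 gives $\kappa(a_n)\to\bar z$ weakly. This contradicts $\bar z\notin\kappa(A)$. Furthermore,
$$(x,\tau(x))\notin E,\qquad\forall x\in A,\tag{5}$$
since otherwise $\tau(x)\le\tau(x)/2$.

Now define
$$h(x,v)=\varphi_{\tau(x)}(v)+\langle j(x),v\rangle .$$
Property (i) of Lemma 3.1 holds, and (ii), with $r=1$, follows from (1) and (4). Let $x\in A$. By (5), there is $w\in\Lambda$ with $\langle w,\kappa(x)-\gamma(\tau(x))\rangle\ne0$. By (4), this number is the derivative at $t=0$ of $t\mapsto h(x,tTw)$. That function vanishes at $0$, so it takes a negative value. Hence (iii) holds with $V=\operatorname{span}T(\Lambda)$. □

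Theorem 3.1 is false without any assumption on $X$. In Example 1.2 we have $\sigma_C(0)=-1$, and yet there is no obstruction point. Combined with that example, the theorem shows that the complement of the open unit ball of $\ell_1(I)$ has the projected solution property exactly when $I$ is uncountable.

The passage from $\delta$-suns to convex sets is due to Vlasov [9]; see also [10] for the use of Ekeland's principle. We include the argument because its local form is needed later.

**Lemma 3.2.** *Let $C$ be nonempty and closed, $\Omega$ open, and $\sigma_C=1$ on $\Omega\setminus C$. If $y\notin C$, $r>0$ and $y+rB\subseteq\Omega$, then*
$$\sup\{d_C(z):\|z-y\|=r\}=d_C(y)+r .$$

**Proof.** Only the inequality $\ge$ needs proof. Fix $\theta\in(0,1)$. Ekeland's principle, applied to $-d_C$ on $y+rB$, gives a point $z$ of this ball such that
$$d_C(z)\ge d_C(y)+\theta\|z-y\|,\qquad d_C(z')\le d_C(z)+\theta\|z'-z\|,\quad\forall z'\in y+rB .$$
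The first inequality shows that $z\notin C$, so $\sigma_C(z)=1$. The second then forces $\|z-y\|=r$. Hence $d_C(z)\ge d_C(y)+\theta r$, and we let $\theta\to1$. □

**Theorem 3.2.** *Let $X$ be WCG with $X^*$ strictly convex. Then every nonempty set $C\subseteq X$ without obstruction points is closed and convex. In particular, this holds for every set with the projected solution property.*

**Proof.** Every $P_C(y)$ is nonempty, so $C$ is closed. Since $X^*$ is strictly convex, $X$ is smooth, and Theorem 3.1 gives $\sigma_C=1$ on $X\setminus C$.

Suppose that $c_1,c_2\in C$ and $z_0=(c_1+c_2)/2\notin C$. Put $r=d_C(z_0)/2$. By Lemma 3.2 we can choose points $z_n$ inductively with $\|z_{n+1}-z_n\|=1$ and $d_C(z_n)>n+r$. The open balls with centers $z_n$ and radii $n+r$ increase and miss $C$. Separating their convex union from $c_i$, we obtain unit functionals $x_i^*$ with
$$\langle x_i^*,c_i\rangle\ge\langle x_i^*,z_n\rangle+n+r,\qquad n\ge0,\ i=1,2.\tag{6}$$
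Since $\|z_0-z_n\|\le n$, it follows that $\langle x_i^*,(z_0-z_n)/n\rangle\to1$ for both $i$. Thus $\|x_1^*+x_2^*\|_*=2$, and strict convexity gives $x_1^*=x_2^*$. Averaging (6) over $i$ with $n=0$ yields $0\ge r$, a contradiction. So $C$ is closed and midpoint convex, hence convex. □

Among reflexive spaces, the geometric assumption is exact.

**Corollary 3.1.** *A reflexive Banach space is smooth if and only if all its subsets with the projected solution property are convex.*

**Proof.** If $X$ is smooth, Theorem 3.2 applies. Otherwise, there are a unit vector $u$ and distinct unit functionals $x_1^*,x_2^*$ with $\langle x_i^*,u\rangle=1$. Put $m(y)=\max_i\langle x_i^*,y\rangle$ and $C=\{y:m(y)\ge0\}$.

The two functionals are linearly independent, so the pair $(x_1^*,x_2^*)$ takes the values $(0,-1)$ and $(-1,0)$ at two points. These points belong to $C$ and their midpoint does not. On the other hand, $m$ is $1$-Lipschitz and $m(y+tu)=m(y)+t$. Hence $y\mapsto y+\max\{0,-m(y)\}u$ is a continuous selection of $P_C$. By Lemma 2.1, the nonconvex set $C$ has the projected solution property. □

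Theorems 2.1 and 3.2 together answer our question in the smooth spaces covered by [5, Corollary 3.2].

**Corollary 3.2.** *Let $X$ be smooth and reflexive with the Kadec–Klee property, for instance a Hilbert space or $L^p(\mu)$ with $1<p<\infty$. For a nonempty $C\subseteq X$ the following are equivalent:*

(i) *$C$ has the projected solution property;*

(ii) *for some $\varepsilon>0$, every $\varepsilon$-Lipschitz map $g:C\to X$ with relatively compact range has a point $x\in P_C(g(x))$;*

(iii) *$C$ is closed and convex.*

Nonconvex sets reappear if the values of $K$ are confined to a prescribed region, or if the norm is not smooth. Under (H) and local uniform convexity, both situations have an exact description.

**Theorem 3.3.** *Let $X$ be locally uniformly convex and satisfy (H). Let $C\subseteq X$ be nonempty and closed, and let $\Omega\subseteq X$ be open. The following are equivalent:*

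(i) *$C$ has the projected solution property on $\Omega$;*

(ii) *$C$ has no obstruction point in $\Omega$;*

(iii) *for every $y\in\Omega$, every minimizing sequence for $y$ converges;*

(iv) *$P_C$ is single-valued and continuous on $\Omega$.*

*In particular, the subsets of $X$ with the projected solution property are exactly the approximatively compact Chebyshev sets.*

**Proof.** We have already noted that (i) implies (ii), and (iv) implies (i) by Lemma 2.1. Under (iii), $P_C(y)$ is a singleton $\{p(y)\}$ for each $y\in\Omega$. If $y_n\to y$ in $\Omega$, then $\{p(y_n)\}$ is minimizing for $y$, so it converges to $p(y)$. Thus (iii) implies (iv).

It remains to deduce (iii) from (ii). For $\alpha,\beta>0$ and $\|u\|=1$,
$$\|u_n\|\to1\ \text{ and }\ \liminf_n\|\alpha u+\beta u_n\|\ge\alpha+\beta\quad\Longrightarrow\quad u_n\to u.\tag{7}$$
Indeed, unit functionals norming $\alpha u+\beta u_n$ have values tending to $1$ at both $u$ and $u_n$, so $\|u+u_n\|\to2$.

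Statement (iii) is trivial for $y\in C$. Let $y\in\Omega\setminus C$, $\delta=d_C(y)$ and $y+rB\subseteq\Omega$ with $r>0$. By (ii) there is $x\in P_C(y)$; put $u=(y-x)/\delta$. Theorem 3.1 and Lemma 3.2 provide unit vectors $e_n$ with $d_C(y+re_n)\to\delta+r$. Since $\|\delta u+re_n\|\ge d_C(y+re_n)$, (7) gives $e_n\to u$. Therefore $d_C(y+ru)=\delta+r$.

Now let $\{x_n\}$ be minimizing for $y$ and put $u_n=(y-x_n)/\delta$. Then $\|u_n\|\to1$ and
$$\|ru+\delta u_n\|=\|y+ru-x_n\|\ge\delta+r .$$
By (7), $u_n\to u$, that is, $x_n\to x$.

The last assertion is the case $\Omega=X$, because the sets in both classes are closed. □

Let $C$ be a nonempty closed subset of a Hilbert space, $r>0$, and $\Omega_r=\{y:d_C(y)<r\}$. It is known that $C$ is $r$-prox-regular, or proximally smooth with radius $r$, if and only if $P_C$ is single-valued and continuous on $\Omega_r$ [11,12]. Theorem 3.3 therefore gives the following.

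**Corollary 3.3.** *A nonempty closed subset of a Hilbert space has the projected solution property on $\Omega_r$ if and only if it is $r$-prox-regular.*

We now compare these results with earlier work. The papers [2–5] give sufficient conditions for existence. We know of no previous proof that the existence of projected solutions forces convexity. The closest results belong to approximation theory.

- ▷ Fan [13] proved that $x\in P_C(g(x))$ is solvable when $g$ is continuous and $C$ is compact and convex. Reich [14] extended this to approximatively compact convex sets and maps with relatively compact range. Corollary 3.2 is a converse to that theorem in the spaces it covers.
- ▷ Chebyshev sets with continuous metric projection are convex in Hilbert spaces [15] and in all Banach spaces with strictly convex dual [9]. By Lemma 2.1, Theorem 3.2 contains these results in the WCG case, and it assumes neither uniqueness nor continuity of nearest points. Uniqueness alone is a different matter: nonconvex Chebyshev sets in Hilbert spaces are constructed in the recent preprint [16].
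- ▷ The idea of moving $y$ away from its nearest point, used in Case 1 of Theorem 3.1, goes back to Vlasov's fixed point proof that boundedly compact Chebyshev sets are suns (see [9]). The map $x\mapsto y+t(y-x)$, $t>0$, has relatively compact range only if $C$ is relatively compact. Lemma 3.1 removes this restriction.
- ▷ In a Hilbert space, $P_C$ is maximal monotone only for convex $C$ [17]. In the separable case this suggests a short proof of convexity. If $C$ is closed and nonconvex, a maximal monotone extension of $P_C$ contains a pair $(y_0,x_0)$ with $x_0\notin C$, because the closure of its range is convex. If $S$ is a compact positive definite operator, monotonicity excludes $x\in P_C(g(x))$ for $g(x)=y_0-S(x-x_0)/(1+\|x-x_0\|)$. No such $S$ exists on a nonseparable Hilbert space.

## 4. Projected solutions for quasioptimization problems

Given $f:X\to\mathbb R$ and $K:C\rightrightarrows X$, a point $\bar x\in C$ is a projected solution of the quasioptimization problem $QOP(f,K)$ if $\bar x\in P_C(\bar y)$ for some minimizer $\bar y$ of $f$ on $K(\bar x)$. By [5, Theorem 4.2], such a point exists when $C$ is a nonempty approximatively compact convex subset of a Banach space, $K$ is admissible, and $f$ is continuous and quasiconvex.

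One might expect a particularly good objective to allow more sets $C$. In the following settings it does not.

**Theorem 4.1.** *Fix a continuous quasiconvex function $f:X\to\mathbb R$ and a nonempty set $C\subseteq X$.*

(i) *Let $X$ be smooth and reflexive with the Kadec–Klee property. Then $QOP(f,K)$ has a projected solution for every admissible $K$ if and only if $C$ is closed and convex.*

(ii) *Let $X$ be a Hilbert space, $C$ closed and $r>0$. Then $QOP(f,K)$ has a projected solution for every admissible $K$ with $\operatorname{cl}\operatorname{co}K(C)\subseteq\Omega_r$ if and only if $C$ is $r$-prox-regular.*

**Proof.** For $K(x)=\{g(x)\}$, the projected solutions are the points $x\in P_C(g(x))$. So solvability excludes obstruction points in $X$ and in $\Omega_r$, respectively. Necessity then follows from Theorems 3.2 and 3.3.

Sufficiency in (i) is [5, Theorem 4.2], since nonempty closed convex subsets of $X$ are approximatively compact. In (ii), put $D=\operatorname{cl}\operatorname{co}K(C)$ and let $p:D\to C$ be the metric projection, which is continuous. We apply [5, Theorem 4.2] to the admissible self map $K\circ p$ of $D$. It yields $\bar y\in D$ that minimizes $f$ on $K(p(\bar y))$, and $p(\bar y)$ is a projected solution. □

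## 5. Conclusions

In smooth reflexive spaces, and more generally in WCG spaces with strictly convex dual, convexity of $C$ is necessary for projected solutions to exist for all admissible data. On a nonconvex set, existence fails for a single-valued constraint map with arbitrarily small range and Lipschitz constant, independently of the operator or objective. In Hilbert spaces, confining the closed convex hull of the constraints to a tube around a closed set $C$ replaces convexity by uniform prox-regularity.

Two questions remain open. We do not know whether Theorem 3.2 holds in every Banach space with strictly convex dual. We also do not know whether Theorem 3.1 holds in nonseparable WCG spaces that are not smooth. A positive answer to the second question would extend Theorem 3.3 to all uniformly convex spaces.
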